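\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\DeclareMathOperator{\sinc}{sinc}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ii}{\mathrm i}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\bt}{\mathbf t}
\newcommand{\bal}{\boldsymbol\alpha}
\newcommand{\bnu}{\boldsymbol\nu}
\newcommand{\bet}{\boldsymbol\eta}
\newcommand{\av}{\mathrm{av}}
\newtheorem{theorem}{Theorem}\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}\newtheorem{corollary}{Corollary}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\title{Does a Trainable Frequency Need to Be Isolated?\\
Sharp Reach and Convergence from the Ternary Grid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
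\maketitle

\begin{abstract}
In a trainable-frequency quantum model, $k$ encoding prefactors position $3^k$ Fourier frequencies. Poppel et al.\ (2026) proved,
with computer assistance, that gradient flow with optimal amplitudes carries a real frequency onto a sinusoidal target from half a
resolution step away. Their model has one frequency, and their target lies at least one step from zero. We determine the exact
reach and remove both restrictions. For every target frequency, and with any number of other independently trained frequencies
present, one frequency that starts less than $0.8839\ldots$ steps from the target is enough for the loss to tend to zero and for
some frequency to converge to the target. The constant is optimal and the proof needs no computer. We then treat the coupled
model, in which only the $k$ prefactors are trained, starting from the ternary grid. For a target with any fixed number of
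frequencies drawn uniformly from the band, and with bounded amplitude ratios, each target frequency is reached by its nearest
grid frequency, exponentially in time, with probability tending to one as $k\to\infty$. We also compute the final prefactors to
leading order. They differ from the smallest change that would fit the target by an explicit term, a Hilbert transform of the
ternary digits.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The output of a circuit that encodes its input in rotation angles is a finite sum of sinusoids~\citep{schuld}. Multiplying each
angle by a trainable prefactor lets the frequencies of this sum adapt to the data~\citep{jaderberg}. The loss is not convex in the
prefactors, so success depends on the start. \citet{poppel} measure this dependence in resolution steps and call each frequency a
\emph{line}. Their main convergence result, Proposition~3(a), concerns a constant plus one real line with optimal amplitudes: if
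the target line is at least one step from zero and the model line starts within half a step of it, gradient flow converges.
They recommend starting from a ternary grid, which has a line within half a step of every frequency in its band.

As they point out, this result does not apply to that grid. There the line has many neighbours, which compete for the same
target and share its prefactors. We prove convergence in the presence of both effects.
\begin{itemize}[leftmargin=1.2em,itemsep=2pt]
\item \emph{A gradient formula in which the other lines drop out} (Section~\ref{sec:gradient}). The derivative of the loss with
  respect to one line is a multiple of a quadratic form that involves only the frequencies of that line and of the target. The
  other lines affect only the function on which the form is evaluated.
\item \emph{The exact reach, among any number of lines} (Section~\ref{sec:reach}). For every target frequency we identify the
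  interval of starts from which a single line arrives for all target phases. One line in this interval guarantees convergence
  whatever other independent lines are present. The optimal uniform radius is $0.8839\ldots$ steps (Theorem~\ref{thm:reach}).
\item \emph{Convergence from the ternary grid} (Section~\ref{sec:grid}). With $3^k$ lines tied to $k$ prefactors and a fixed
  number of target lines, gradient flow recovers every target line, outside a fraction of targets that vanishes as $k$ grows.
  The limit of the prefactors has an explicit leading term (Theorem~\ref{thm:grid}).
\end{itemize}
Like the result they extend, both theorems concern gradient flow on the population loss with optimal amplitudes. The first holds
for every model size, and the second is asymptotic in $k$. Section~\ref{sec:related} reviews earlier work and
Section~\ref{sec:setting} fixes notation. Appendix~\ref{app:proofs} contains the full proofs.

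\section{Related work}
\label{sec:related}

\paragraph{Encodings and trainable frequencies.} Ternary prefactors are due to \citet{shin}, and trainable prefactors were
studied by \citet{jaderberg}. \citet{topel} examines a curriculum on the target frequency as a way to free trapped encodings.
The closest work is \citet{poppel}, whose setting and terminology we adopt. They prove convergence for an isolated line and
study coupled lines experimentally. We know of no earlier convergence theorem for the coupled grid.

\paragraph{Line spectral estimation.} Refining a frequency after a grid search goes back at least to \citet{rife}, and
eliminating the amplitudes is the variable projection method of \citet{golub}. Basins of attraction for several lines are given
by \citet{traonmilin} and \citet{ferreira}, and for variable projection by \citet{kalra}. These results assume one freely moving
model line per target line, started in a small neighbourhood of the solution. \citet{chizat} proves global convergence for a
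regularised problem with sufficiently many independent particles. Theorem~\ref{thm:reach} has only one target line, but it allows
any surplus of model lines and its radius is sharp. In Theorem~\ref{thm:grid} the lines cannot move independently.

\paragraph{Nonharmonic Fourier series.} Several of our tools are classical. Dividing a zero out of the Fourier transform of the
residual (Lemma~\ref{lem:divide}) is a basic operation in the theory of \citet{debranges}. The power series for a perturbed
Fourier basis is from \citet{duffin}, and generating functions are covered by \citet{young}. That a perturbation need only be
small in an averaged sense is the theme of \citet{avdonin} and \citet{hnp}; we use a quantitative form based on the commutator
theorem of \citet{crw}. Bounding the length of a trajectory through a gradient inequality follows \citet{polyak}.

\section{Model and problem setting}
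\label{sec:setting}

\paragraph{Window and target.} We work on $[-1,1]$ with $\langle f,g\rangle=\frac12\int_{-1}^1f\bar g\,dx$ and write
$\sinc z=\sin z/z$. One \emph{resolution step} is $\pi$. A window $[-T,T]$ reduces to this one on multiplying all frequencies
by $T$ and rescaling time. The target has $m$ real lines and an offset:
\begin{equation}
  h(x)=h_0+\sum_{i=1}^mH_i\cos(\omega_ix+\psi_i),\qquad H_i>0,\quad\omega_i>0 .
  \label{eq:target}
\end{equation}

\begin{definition}[Best-response loss]\label{def:loss}
For $\bnu\in\R^p$ let $V_{\bnu}$ be the space of real solutions of $\partial_x\prod_{j=1}^p(\partial_x^2+\nu_j^2)f=0$, and put
\[
  \cL(\bnu)=\min_{f\in V_{\bnu}}\|h-f\|^2 .
\]
For the minimiser $f$, the \emph{residual} is $r=h-f$.
\end{definition}

When $0,\pm\nu_1,\dots,\pm\nu_p$ are distinct, $V_{\bnu}$ consists of the functions $A_0+\sum_jA_j\cos(\nu_jx+\varphi_j)$, so $\cL$
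is the loss with optimal constant, amplitudes and phases. For $p=m=1$ it is the loss $\ell^\ast$ of \citet{poppel}. A fundamental
system of the differential equation depends analytically on $\bnu$, so $\cL$ is real analytic on all of $\R^p$. Along the flows
considered below the lines stay distinct at every finite time.

\paragraph{Independent and coupled lines.} For \emph{independent} lines the flow is $\dot\bnu=-\nabla\cL(\bnu)$, with time $\tau$.
A circuit with prefactors $\bal\in\R^k$ has the \emph{coupled} lines $\bt\cdot\bal$, one for each vector of \emph{digits}
$\bt\in\{-1,0,1\}^k$~\citep{schuld,jaderberg}. We write $\cL(\bal)$ for the loss of Definition~\ref{def:loss} with one $\nu_j$
from each pair $\pm\bt\cdot\bal$, $\bt\ne0$, and the flow is $\dot\bal=-\nabla\cL(\bal)$. Both flows have unique solutions for
all $\tau\ge0$, since the integral of the squared speed is at most the initial loss.

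\section{Reach of a line among other lines}
\label{sec:theory}

In this section $m=1$, the target frequency is $\omega>0$, and its amplitude, phase $\psi$ and offset are arbitrary.

\subsection{The gradient as a quadratic form}
\label{sec:gradient}

Let $W$ be the space of real $\phi\in H^2(-1,1)$ with $\phi(\pm1)=\phi'(\pm1)=0$ and $\langle\phi,1\rangle=0$. On $W$ define
\[
  B_{\nu,\omega}(\phi)=\langle\phi''+\nu^2\phi,\;\phi''+\omega^2\phi\rangle
  =\|\phi''\|^2-(\nu^2+\omega^2)\|\phi'\|^2+\nu^2\omega^2\|\phi\|^2 .
\]

\begin{proposition}[Exact gradient]\label{prop:gradient}
Let $\omega,\nu_1,\dots,\nu_p$ be distinct and positive. For each $j$ there is a unique $\phi\in W$ with $\phi''+\nu_j^2\phi=r$, and
\[
  \partial_{\nu_j}\cL=\frac{4\nu_j}{\nu_j^2-\omega^2}\,B_{\nu_j,\omega}(\phi),\qquad
  |\partial_{\nu_j}\cL|\le\Bigl(8+\frac4{|\nu_j-\omega|}\Bigr)\cL .
\]
\end{proposition}

\noindent\emph{Proof sketch.} Two integrations by parts show that $\phi$ is orthogonal to every other model line, which removes
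those lines from the derivative (proof in Appendix~\ref{app:reach}).

Wherever $B_{\nu,\omega}$ is positive definite, a line at $\nu$ therefore moves toward the target, whatever the other lines do.
This region can be read off from two overlaps.

\begin{definition}[Main lobe, reach constant]\label{def:lobe}
For $\nu,\omega>0$ let
\[
  R_-=\frac{\sinc(\omega-\nu)-\sinc(\omega+\nu)}2,\qquad
  R_+=\frac{\sinc(\omega-\nu)+\sinc(\omega+\nu)}2-\sinc\nu\,\sinc\omega .
\]
These are the covariances on the window of $\sin\nu x$ with $\sin\omega x$, and of $\cos\nu x$ with $\cos\omega x$. The
\emph{main lobe} $I(\omega)$ is the connected component of $\{\nu>0:R_->0,\ R_+>0\}$ that contains $\omega$.
Let $z_*=7.725\ldots$ be the point where $\sinc$ is largest on $[\pi,\infty)$, and define $u_*\in(0,\pi)$ by
\[
  \sinc u_*=\sinc z_* .
\]
Numerically, $u_*=2.777\ldots$, which is $0.8839\ldots$ steps.
\end{definition}

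\begin{proposition}[Positivity on the main lobe]\label{prop:positive}
Let $\omega>0$.
\begin{enumerate}[label=(\alph*),leftmargin=1.8em,itemsep=2pt]
\item $I(\omega)$ contains every $\nu>0$ with $|\nu-\omega|<u_*$. If $\omega\le\pi$, it also contains $(0,\pi]$.
\item For every compact $J\subset I(\omega)$ there is $\kappa>0$ such that
  $B_{\nu,\omega}(\phi)\ge\kappa\|\phi''+\nu^2\phi\|^2$ for all $\nu\in J$ and $\phi\in W$.
\item For $\nu>0$ with $|\nu-\omega|<u_*$, this inequality holds with $\kappa=(1-|\nu-\omega|/u_*)^2$.
\end{enumerate}
\end{proposition}

\noindent\emph{Proof sketch.} At $\nu=\omega$ the form is a square. As $\nu$ moves, it can acquire a null vector only where
$R_+R_-=0$. Part~(a) is an elementary estimate, and part~(c) uses that the form is affine in $\omega^2$
(proof in Appendix~\ref{app:reach}).

\subsection{Independent lines under gradient flow}
\label{sec:reach}

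\begin{theorem}[Sharp reach]\label{thm:reach}
Let $\omega>0$ and $p\ge1$, and let $\bnu(\tau)$ solve $\dot\bnu=-\nabla\cL(\bnu)$ from distinct positive frequencies.
\begin{enumerate}[label=(\alph*),leftmargin=1.8em,itemsep=2pt]
\item \textbf{Convergence.} Suppose that $\nu_j(0)\in I(\omega)$ for some $j$, as is the case if $|\nu_j(0)-\omega|<u_*$. Then
  $|\nu_j-\omega|$ never increases, every line converges, some line converges to $\omega$, and $\cL\to0$.
\item \textbf{Rate.} If $u=|\nu_j(0)-\omega|<u_*$, then, whatever the number and positions of the other lines,
  \[
    \cL(\bnu(\tau))\le\frac{u^2}{8\beta\,(1-u/u_*)^2\,\tau},\qquad
    \beta=\min\Bigl\{\frac12,\frac{\nu_j(0)}{\nu_j(0)+\omega}\Bigr\}.
  \]
\item \textbf{Optimality.} If $p=1$ and $\nu_1(0)\notin I(\omega)$, then for $\psi=0$ or for $\psi=\pi/2$ the line does not
  converge to $\omega$. This happens at distance exactly $u_*$ for $\omega=(z_*+u_*)/2$ and $\nu_1(0)=(z_*-u_*)/2$.
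\end{enumerate}
\end{theorem}

\noindent\emph{Proof sketch.} By the two propositions, $(\nu_j-\omega)^2$ decreases at a rate of at least a constant times $\cL$.
The loss is therefore integrable in time, and this also controls the motion of all other lines. A positive endpoint of
$I(\omega)$ is an equilibrium for one of the two phases (proof in Appendix~\ref{app:reach}).

The case $p=1$, $\omega\ge\pi$, $|\nu_1(0)-\omega|\le\pi/2$ is Proposition~3(a) of \citet{poppel}. The extremal target in
part~(c) lies $1.67$ steps from zero, so $u_*$ is also optimal under their hypothesis on $\omega$. It falls between the targets at
$1.3$ and $2.3$ steps for which they report a numerical reach of at least $0.95$ steps.

\begin{corollary}[Grids of independent lines]\label{cor:grid}
From the start $(\pi,2\pi,\dots,p\pi)$, some line converges to the target for every $\omega\in(0,p\pi+u_*)$. From the start
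$(\frac12g,\frac32g,\dots,(p-\frac12)g)$ with spacing $g<2u_*$, about $1.77$ steps, the same holds for every $\omega\in(0,pg]$.
\end{corollary}

\noindent Indeed, by Proposition~\ref{prop:positive}(a) one of the starting lines lies in $I(\omega)$.

\section{Several target lines: the ternary grid with shared prefactors}
\label{sec:grid}

In a circuit, the velocity of a line includes the forces on all lines that share a prefactor with it, and these can reverse its
direction~\citep[Section~6.3]{poppel}. The argument of Section~\ref{sec:theory} then no longer applies. We use instead that the
digits of a typical frequency behave like a random sequence.

Let $n=3^k$ and $N=(n-1)/2$. The \emph{grid start} $\bal^0=\pi(1,3,\dots,3^{k-1})$ has the lines $\pi l$, $|l|\le N$, one step
apart. Let $\chi$ be the $1$-periodic function equal to $-1$, $0$, $1$ on $(-\frac12,-\frac16)$, $(-\frac16,\frac16)$,
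$(\frac16,\frac12)$. The digits of the line $\pi l$ are its balanced-ternary digits $t_j(l)=\chi(l/3^j)$. We also need the Hilbert
transform of $\chi$, with the sign convention
\begin{equation}
  \tilde\chi(y)=\lim_{R\to\infty}\frac1\pi\int_{-R}^R\frac{\chi(y+w)-\chi(y)}{w}\,dw
  =\frac1\pi\log\frac{4\cos^2\pi y}{|1-4\sin^2\pi y|}.
  \label{eq:conj}
\end{equation}

\begin{definition}[Gap, conjugate digits]\label{def:digits}
For a target line $\omega_i\in(0,\pi n/2)$, let $\pi l_i$ be the nearest grid line. Its digits and the \emph{conjugate digits} are
\[
  \bt_i=\Bigl(\chi\bigl(\tfrac{\omega_i}{\pi3^j}\bigr)\Bigr)_{j=1}^k,\qquad
  \bet_i=\Bigl(\tilde\chi\bigl(\tfrac{\omega_i}{\pi3^j}\bigr)\Bigr)_{j=1}^k .
\]
The \emph{gap} is $u_i=\omega_i-\bt_i\cdot\bal$, with initial value $u_i^0=\omega_i-\pi l_i$. We disregard the finitely many
frequencies that lie midway between two grid lines.
\end{definition}

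\begin{theorem}[Convergence from the ternary grid]\label{thm:grid}
For every $m\ge1$, $\Lambda\ge1$ and $\varepsilon>0$ there are $k_0$ and $c,K>0$ with the following property. Let $k\ge k_0$, and
draw $\omega_1,\dots,\omega_m$ independently and uniformly from the band $(0,\pi n/2)$. With probability at least
$1-\varepsilon$, for all amplitudes $H_i\in[1,\Lambda]$, all phases and all offsets in Eq.~\eqref{eq:target}, the solution of
$\dot\bal=-\nabla\cL(\bal)$ with $\bal(0)=\bal^0$ satisfies:
\begin{enumerate}[label=(\alph*),leftmargin=1.8em,itemsep=2pt]
\item \textbf{Every target line is reached.} For all $i$ and all $\tau\ge0$, $|u_i(\tau)|<\pi/2$ and
  \[
    |u_i(\tau)|\le Ke^{-ck\tau/n},\qquad \cL(\bal(\tau))\le\cL(\bal^0)\,e^{-2ck\tau/n}.
  \]
\item \textbf{Final prefactors.} $\bal(\tau)$ converges to a limit $\bal^\infty$ with
  \[
    \Bigl\|\bal^\infty-\bal^0-\frac3{2k}\sum_{i=1}^m\bigl(u_i^0\,\bt_i+\log(\cos u_i^0)\,\bet_i\bigr)\Bigr\|_2
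    \le\frac\varepsilon{\sqrt k}.
  \]
\end{enumerate}
\end{theorem}

\noindent\emph{Proof sketch.} Some lines move by up to half a step, but neighbouring lines move by nearly the same amount, and the
grid stays nearly orthonormal. The loss is then a positive definite quadratic form in $m$ numbers $e^{\rho_i}\sin u_i$, where
$\rho_i$ collects the effect of all other lines on target line $i$. We have $\nabla u_i=-\bt_i$ and $\nabla\rho_i\approx\bet_i$. By
the ergodic theorem these $2m$ vectors are nearly orthogonal, each with squared length about $2k/3$. As a result
$e^{\rho_i}\cos u_i$ is nearly conserved. This keeps each gap below half a step and gives a gradient inequality along the whole
trajectory (proof in Appendix~\ref{app:grid}).

The factor $1/n$ in the rate reflects the size of the loss, which is already $O(1/n)$ at the start. That initial fit spreads each
target line over the whole grid. The final fit is exact and has at most $2m+1$ nonzero coefficients.

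\begin{remark}[Distance travelled]\label{rem:cost}
By the near-orthogonality just mentioned (Lemma~\ref{lem:typical}), the shortest prefactor change that closes all gaps is, to
leading order, $\frac3{2k}\sum_iu_i^0\bt_i$. This is the least-squares placement of \citet[Section~6.2]{poppel}. Gradient flow adds
an asymptotically orthogonal component, so that
\[
  k\,\|\bal^\infty-\bal^0\|_2^2-\frac32\sum_{i=1}^m\Bigl((u_i^0)^2+\log^2\cos u_i^0\Bigr)\longrightarrow0
\]
in probability. The additional term is of fourth order for small gaps and diverges as a target approaches the midpoint of two
grid lines. Neither term depends on the amplitudes or phases.
\end{remark}

\section{Discussion}
\label{sec:discussion}

\paragraph{What the other lines change.} With one target line and optimal amplitudes, additional independent lines can slow a
line down or arrive before it, but inside the main lobe they cannot turn it away. Shared prefactors can do so. On a large ternary
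grid with a typical sparse target, however, the flow still converges, and the other lines leave their trace in the additional
displacement of Remark~\ref{rem:cost}.

\paragraph{Limitations.} We assume unconstrained optimal amplitudes, which a given ansatz need not realise, and we do not treat
noise, sampling or finite step sizes. The fixed-amplitude results of \citet{poppel} are not affected. Theorem~\ref{thm:reach}
has a single target line. Theorem~\ref{thm:grid} excludes a small fraction of targets and gives no numerical value for $k_0$, so
it makes no claim about circuits with three or four encoding gates. Some lower bound on $k$ is needed: for $k<m$, the tuples of
frequencies that can be matched exactly lie in finitely many proper subspaces of $\R^m$.

\paragraph{Conclusion.} A trainable frequency does not need to be isolated. Its guaranteed reach is $u_*/\pi=0.8839\ldots$ steps,
with or without other independent lines, and the coupled ternary grid recovers typical sparse targets once it is large enough.
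It remains open whether $m$ may grow in proportion to $k$, and what happens for small $k$.

\appendix
\section{Proofs}
\label{app:proofs}

Appendix~\ref{app:tools} contains three auxiliary lemmas. The first two serve Section~\ref{sec:theory} and the third serves
Section~\ref{sec:grid}. The proofs in Appendices~\ref{app:reach} and~\ref{app:grid} are independent of each other.

\subsection{Auxiliary results}
\label{app:tools}

For a single $\nu>0$ we have $V_\nu=\operatorname{span}\{1,\cos\nu x,\sin\nu x\}$.

\begin{lemma}[Dividing out a line]\label{lem:divide}
For $\nu>0$, the map $\phi\mapsto r=\phi''+\nu^2\phi$ is a bijection from $W$ onto the orthogonal complement $V_\nu^\perp$ in real
$L^2$, and $\nu\|\phi\|\le2\|r\|$.
\end{lemma}

\begin{proof}
For $\phi\in W$, integration by parts gives $r\perp V_\nu$. Conversely, let $r\perp V_\nu$. The only solution with
$\phi(-1)=\phi'(-1)=0$ is $\phi(x)=\nu^{-1}\int_{-1}^x\sin(\nu(x-y))\,r(y)\,dy$. Orthogonality to $\cos\nu x$ and $\sin\nu x$ gives
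$\phi(1)=\phi'(1)=0$, and then $\nu^2\int\phi=\int r=0$. Finally $\nu|\phi(x)|\le\int|r|\le2\|r\|$.
\end{proof}

\begin{lemma}[Signs of the overlaps]\label{lem:signs}
Let $\nu,\omega>0$. If $|\nu-\omega|<u_*$, or if $\nu,\omega\le\pi$, then $R_->0$ and $R_+>0$.
\end{lemma}

\begin{proof}
Put $d=|\omega-\nu|$ and $s=\omega+\nu$, so that $d<\pi$ and $d<s$.

\emph{The odd overlap.} We have $2R_-=\sinc d-\sinc s$. This is positive for $s\le2\pi$, because $\sinc$ decreases on $[0,\pi]$
and is nonpositive on $[\pi,2\pi]$. If $s>2\pi$, then $d<u_*$ and $\sinc d>\sinc z_*\ge\sinc s$.

\emph{The even overlap for $s\le11\pi/6$.} With $G(y)=\sinc\sqrt y$,
\[
  \sinc\nu\,\sinc\omega=\frac{2(\cos d-\cos s)}{s^2-d^2}=\frac1{s^2-d^2}\int_{d^2}^{s^2}G(y)\,dy .
\]
So $R_+$ is the mean of the endpoint values of $G$ on $[d^2,s^2]$ minus the average of $G$, and it is positive if $G$ is strictly
convex there. We have $G''(z^2)=P(z)/(4z^5)$, where
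\[
  P(z)=(3-z^2)\sin z-3z\cos z,\qquad P'(z)=z(\sin z-z\cos z).
\]
The function $\sin z-z\cos z$ vanishes at $0$, increases on $[0,\pi]$ and decreases on $[\pi,2\pi]$. Hence on $[0,2\pi]$ the
function $P$ first increases from $P(0)=0$ and then decreases. At $z=11\pi/6>5.75$ we have $2P=z^2-3\sqrt3z-3>0$, since the
positive root of this quadratic is $(\sqrt{27}+\sqrt{39})/2<5.73$. Thus $P>0$ on $(0,11\pi/6]$.

\emph{The even overlap for $s>11\pi/6$.} Here $d<u_*$ under either hypothesis, since $\nu,\omega\le\pi$ gives $d\le2\pi-s<\pi/6$.
Therefore $\sinc d>\sinc z_*\ge\sinc(5\pi/2)=2/(5\pi)$. From $x\cot x\le1-x^2/3$ and $s^2>12$,
\[
  \cos d-\cos s\le1+\cos d=d\cot(d/2)\sinc d\le2\Bigl(1-\frac{d^2}{s^2}\Bigr)\sinc d ,
\]
with the limiting value at $d=0$. Consequently
\[
  2R_+\ge\Bigl(1-\frac8{s^2}\Bigr)\frac2{5\pi}+\sinc s .
\]
For $11\pi/6<s\le2\pi$ the first term exceeds $\frac34\cdot\frac2{5\pi}=\frac3{10\pi}$ and $\sinc s\ge-\frac3{11\pi}$. For
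$2\pi\le s\le3\pi$ we have $\sinc s\ge0$. For $s\ge3\pi$ the first term exceeds $\frac9{10}\cdot\frac2{5\pi}=\frac9{25\pi}$ and
$\sinc s\ge-\frac1{3\pi}$. In each case $R_+>0$.
\end{proof}

For the next lemma, define $\bt(l)=(\chi(l/3^j))_{j=1}^k$ for all $l\in\Z$. This sequence is odd and $n$-periodic. Identify
$L^2(-1,1)$ with $\ell^2(\Z)$ through the orthonormal basis $e^{\ii\pi lx}$. Let $X$ be multiplication by $x$, and for $v\in\R^k$
let $D_v$ be the diagonal operator with entries $\bt(l)\cdot v$. Then $\|X\|=1$ and $\|D_v\|=\|v\|_1$. Put
\[
  \|v\|_*=\|v\|_2+\max_{j\le k}|v_1+\dots+v_j|\le2\sqrt k\,\|v\|_2 .
\]
We use the theorem of \citet{crw} in the following form: for $d\in\mathrm{BMO}(\R)$, the operator with kernel
$(d(y)-d(y'))/(y-y')$ has norm at most $C\|d\|_{\mathrm{BMO}}$ on $L^2(\R)$, with an absolute constant $C$.

\begin{lemma}[Oscillation of the displacement]\label{lem:bmo}
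For all $v\in\R^k$ and $l,q\in\Z$, and with an absolute constant $C$,
\[
  |(\bt(l+q)-\bt(l))\cdot v|\le6\sqrt{|q|}\,\|v\|_*,\qquad\|[D_v,X]\|\le C\|v\|_* .
\]
\end{lemma}

\begin{proof}
Put $d_l=\bt(l)\cdot v$ and $v_j=0$ for $j>k$. For $p\ge0$, a block of level $p$ is a set of $3^p$ consecutive integers centred
at a multiple of $3^p$. Split $d_l$ into a low part, from the digits $j\le p$, and a high part. The low part is at most
$\sqrt p\,\|v\|_2$ in modulus. Its mean square on a block is at most $\|v\|_2^2$, since every pattern of the low digits occurs once.
The high part is constant on a block. From one block to the next, some digit $j>p$ increases by one and the digits strictly
between $p$ and $j$ change from $1$ to $-1$. The high part thus changes by $v_j-2\sum_{p<j'<j}v_{j'}$, of modulus at most
$4\|v\|_*$. For $q\ne0$, the choice $p=\lceil\log_3|q|\rceil\le|q|$ gives the first bound.

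Extend $d$ to $\R$ by $d(y)=d_l$ on the cell $|y-l|<\frac12$. On an interval $J$ with $|J|\le1$, it varies by at most
$4\|v\|_*$. If $3^{p-1}<|J|\le3^p$ with $p\ge1$, then $J$ is covered by the cells of two adjacent blocks of level $p$, of total
length less than $6|J|$. The mean over $J$ of the distance of $d$ from the high part of the first block is then at most
$6\|v\|_2+4\|v\|_*$. Hence $\|d\|_{\mathrm{BMO}}\le C\|v\|_*$.

Compress the commutator of \citet{crw} to functions that are constant on cells. This gives a matrix of norm at most $C\|v\|_*$,
with zero diagonal and entries $(d_l-d_{l'})\bigl((l-l')^{-1}+O(|l-l'|^{-3})\bigr)$. By the first bound and Schur's test, the error
matrix has norm at most $C\|v\|_*$. The main matrix has the entries $(d_l-d_{l'})/(l-l')$, and $[D_v,X]$ is obtained from it by
multiplying these by $\ii(-1)^{l-l'}/\pi$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:theory}}
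\label{app:reach}

\begin{proof}[Proof of Proposition~\ref{prop:gradient}]
Write $\nu=\nu_j$. Since $r\perp V_\nu$, Lemma~\ref{lem:divide} provides $\phi$. For every sinusoid $e$ of frequency $\lambda$,
\[
  \langle r,e\rangle=(\nu^2-\lambda^2)\langle\phi,e\rangle .
\]
Hence $\phi$ is orthogonal to every model line other than the $j$th. Both $\phi$ and $r$ are orthogonal to constants, so also
$\cL=\langle r,h\rangle=(\nu^2-\omega^2)\langle\phi,h\rangle$.

Let $f_j$ be the component of frequency $\nu$ of the optimal model. Since the coefficients are optimal, we may differentiate
with them held fixed: $\partial_\nu\cL=-2\langle r,\partial_\nu f_j\rangle$. Differentiating $(\partial_x^2+\nu^2)f_j=0$ gives
$(\partial_x^2+\nu^2)\partial_\nu f_j=-2\nu f_j$. Therefore
\[
  \partial_\nu\cL=4\nu\langle\phi,f_j\rangle=4\nu\langle\phi,h-r\rangle
  =4\nu\Bigl(\frac{\cL}{\nu^2-\omega^2}-\langle\phi,r\rangle\Bigr).
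\]
The identity follows from $B_{\nu,\omega}(\phi)=\cL-(\nu^2-\omega^2)\langle\phi,r\rangle$, and the bound from
$\nu|\langle\phi,r\rangle|\le2\cL$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:positive}]
\emph{(a)} Both sets are intervals that contain $\omega$, so Lemma~\ref{lem:signs} applies.

\emph{(b)} Give $W$ the Hilbert norm $\|\phi''\|$, and let $\mu(\nu)$ be the infimum of $B_{\nu,\omega}$ on the unit sphere. The
function $\mu$ is continuous and $\mu(\omega)\ge0$. By Rellich's theorem the form is represented by the identity plus a compact
self-adjoint operator. So if $\mu(\nu)=0$, then $0$ is an eigenvalue, and there is a nonzero $\phi\in W$ with
\[
  \langle\phi''+\nu^2\phi,\;\xi''+\omega^2\xi\rangle=0\qquad\text{for all }\xi\in W .
\]
By Lemma~\ref{lem:divide}, applied at $\nu$ and at $\omega$, the function $\phi''+\nu^2\phi$ is a nonzero element of
$V_\nu^\perp\cap V_\omega$. The matrix of inner products between $(1,\cos\nu x,\sin\nu x)$ and $(1,\cos\omega x,\sin\omega x)$ is then
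singular. Its determinant is $R_+R_-$, so $\nu\notin I(\omega)$. Thus $\mu$ has no zero on the interval $I(\omega)$ and is positive
there. On $J$ it has a positive minimum, and $\|\phi''+\nu^2\phi\|$ is at most a constant times $\|\phi''\|$.

\emph{(c)} We may assume $u=|\nu-\omega|>0$. Fix $\phi\in W$, and put $r=\phi''+\nu^2\phi$ and $b(y)=\langle r,\phi''+y\phi\rangle$.
The function $b$ is affine, with $b(\nu^2)=\|r\|^2$ and $b(\omega^2)=B_{\nu,\omega}(\phi)$. Let
\[
  y_1=\begin{cases}(\nu+u_*)^2&\text{if }\omega>\nu,\\(\nu-u_*)^2&\text{if }\omega<\nu\text{ and }\nu\ge u_*,\\
  \nu^2-u_*^2&\text{if }\omega<\nu<u_*.\end{cases}
\]
In the first two cases $b(y_1)\ge0$ by (a), (b) and continuity. In the third, $\phi$ extends to a $2$-periodic $H^2$ function of
mean zero, and Parseval's identity gives $b(y_1)=\sum_{l\ne0}(\pi^2l^2-\nu^2)(\pi^2l^2-y_1)|\hat\phi_l|^2\ge0$. Hence
$b(\omega^2)\ge(1-\vartheta)\|r\|^2$, where $\vartheta=(\omega^2-\nu^2)/(y_1-\nu^2)$ equals
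\[
  \frac{u(2\nu+u)}{u_*(2\nu+u_*)},\qquad\frac{u(2\nu-u)}{u_*(2\nu-u_*)},\qquad\frac{u(2\nu-u)}{u_*^2}
\]
in the three cases. The first is at most $u/u_*$, and the other two are largest at $\nu=u_*$. So in every case
$\vartheta\le u(2u_*-u)/u_*^2=1-(1-u/u_*)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reach}]
The loss is invariant under permutations and sign changes of the frequencies. The hyperplanes $\nu_l=\nu_{l'}$ and $\nu_l=0$ are
therefore invariant under the flow, and by uniqueness the lines stay distinct and positive. Applying the differential operator
of Definition~\ref{def:loss} to $h$ shows that $\cL(\bnu)=0$ exactly when $|\nu_l|=\omega$ for some $l$. Such points are
equilibria. We may thus assume that $\cL>0$ at all times, so that no line meets $\omega$.

\emph{(a), (b)} As long as $\nu_j\in I(\omega)$, Propositions~\ref{prop:gradient} and~\ref{prop:positive} show that $\nu_j$ moves
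toward $\omega$. It therefore stays in the closed interval $J\subset I(\omega)$ with endpoints $\nu_j(0)$ and $\omega$, where
\[
  \frac d{d\tau}(\nu_j-\omega)^2=-\frac{8\nu_j}{\nu_j+\omega}\,B_{\nu_j,\omega}(\phi)\le-8\beta\kappa\,\cL .
\]
Since $\cL$ is non-increasing,
\[
  \tau\,\cL(\bnu(\tau))\le\int_0^\infty\cL\,d\tau'\le\frac{(\nu_j(0)-\omega)^2}{8\beta\kappa}.
\]
This gives $\cL\to0$ and, with Proposition~\ref{prop:positive}(c), part~(b).

Every line $l$ satisfies $\frac d{d\tau}|\nu_l-\omega|\le12\cL$. Indeed, the left side is negative when $|\nu_l-\omega|<1$, and
otherwise the bound of Proposition~\ref{prop:gradient} applies. So $|\nu_l-\omega|-12\int_0^\tau\cL$ is non-increasing and bounded
below, and $|\nu_l-\omega|$ converges. The sign of $\nu_l-\omega$ is constant, so $\nu_l$ converges. The loss vanishes at the limit
by continuity, and hence one of the limits is $\omega$.

\emph{(c)} The interval $I(\omega)$ has an endpoint $\bar\nu>0$ between $\omega$ and $\nu_1(0)$, possibly equal to $\nu_1(0)$. There
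$R_+=0$ or $R_-=0$; take $\psi=0$ or $\psi=\pi/2$, respectively. Then $h-\langle h,1\rangle$ is orthogonal to $V_{\bar\nu}$, so
$\cL(\bar\nu)=\|h-\langle h,1\rangle\|^2$ is the global maximum of $\cL$. Thus $\bar\nu$ is an equilibrium, and the line cannot cross
it. In the stated example $2R_-=\sinc u_*-\sinc z_*=0$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:grid}}
\label{app:grid}

Put $y_i=\omega_i/(\pi n)\in(0,\frac12)$. For small $\zeta,\gamma>0$, call the target frequencies \emph{typical} if the following
hold for all $i\ne i'$.
\begin{enumerate}[label=(T\arabic*),leftmargin=2.8em,itemsep=1pt]
\item $\zeta\le y_i\le\frac12-\zeta$, $|y_i-y_{i'}|\ge\zeta$ and $\cos u_i^0\ge\zeta$.
\item $\sum_{q\ne0}q^{-2}\|\bt(l_i+q)-\bt_i\|_1\le1/\zeta$.
\item The $2m$ vectors $\bt_1,\dots,\bt_m,\bet_1,\dots,\bet_m$ have $\|\cdot\|_*$-norm at most $\gamma k$, and their Gram matrix
  differs from $\frac23kI$ by at most $\gamma k$ in each entry.
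\end{enumerate}
For $m=1$ only the separation condition is omitted.

\begin{lemma}[Most targets are typical]\label{lem:typical}
For fixed $\zeta$ and $\gamma$, the probability that the frequencies are not typical is at most $Cm^2\zeta+o(1)$ as
$k\to\infty$, with an absolute constant $C$.
\end{lemma}

\begin{proof}
The $y_i$ are independent and uniform on $(0,\frac12)$, and $|u_i^0|$ is uniform on $(0,\frac\pi2)$. This settles (T1).

For (T2), note that $t_j(l_i+q)=\chi(3^{k-j}y_i+q3^{-j})$. The point $3^{k-j}y_i$ has density at most $2$ on $\R/\Z$, where $\chi$ has
three jumps. So $t_j(l_i+q)\ne t_j(l_i)$ with probability at most $\min\{1,6|q|3^{-j}\}$. Summing over $j$ gives
$\mathbb E\|\bt(l_i+q)-\bt_i\|_1\le C\log(2+|q|)$, and Markov's inequality applies.

For (T3), the function $\chi$ has mean $0$ and mean square $\frac23$. The transform in Eq.~\eqref{eq:conj} multiplies the $q$th
Fourier coefficient by $\ii\operatorname{sign}q$. So $\tilde\chi$ also has mean $0$ and mean square $\frac23$, and it is orthogonal
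to $\chi$. The $j$th entries of $\bt_i$ and $\bet_i$ are $\chi(3^{k-j}y_i)$ and $\tilde\chi(3^{k-j}y_i)$. Each entry of the Gram matrix is
thus a Birkhoff sum of length $k$ of an integrable function under the ergodic map $y\mapsto3y$ of $(\R/\Z)^m$. The law of $y$ is
absolutely continuous and does not depend on $k$. By Birkhoff's theorem, the Gram matrix divided by $k$ tends to $\frac23I$ almost
surely. A partial sum of the entries of one vector is a difference of two Birkhoff sums, of length at most $k$, of a function with
mean zero. The largest partial sum is therefore $o(k)$ almost surely, and so is the norm $\|\cdot\|_*$.
\end{proof}

\paragraph{Conventions.} From here on the frequencies are typical. Write $\bal=\bal^0+a$ and
\[
  \nu_l=\pi l+\bt(l)\cdot a\quad(l\in\Z),\qquad\delta=\delta(a)=\|a\|_*+\gamma .
\]
The $\nu_l$ with $|l|\le N$ are the model lines, and the others are auxiliary. The next four lemmas hold on the convex set
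\[
  \cA=\{a:\ \|a\|_1\le M,\ \ \delta(a)\le\delta_0,\ \ |u_i|\le\pi/2\text{ for all }i\}.
\]
Parameters are chosen in the order $\zeta$, $M$, $\delta_0$, $\gamma$, $k$. Each of $\delta_0$, $\gamma$ and $1/k$ is sufficiently
small in terms of its predecessors and of $m$ and $\Lambda$. In particular $\gamma<\delta_0\le\frac1{12}$ and $k\ge\gamma^{-2}$, so
that $0\in\cA$ and $\sqrt k\,\delta\ge1$. Constants $K,K_0,K_1$ depend only on $m,\Lambda,\zeta$. Constants $C$, and those in
$O(\cdot)$, may also depend on $M$. None depends on $\delta_0$, $\gamma$ or $k$. We write $\partial_v$ for the derivative in $a$
along $v\in\R^k$. By Lemma~\ref{lem:bmo}, the sequence $\nu_l$ is strictly increasing for $a\in\cA$.

\begin{lemma}[The grid stays nearly orthonormal]\label{lem:basis}
The operator $Uc=\sum_{l\in\Z}c_le^{\ii\nu_lx}$ from $\ell^2(\Z)$ to $L^2(-1,1)$ is invertible and smooth in $a$, with
$\partial_vU=\ii XUD_v$ and $\|U^*U-I\|\le C\delta\le\frac12$.
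\end{lemma}

\begin{proof}
Let $D=D_a$, with entries $d_l$. Expanding $e^{\ii d_lx}$ gives the norm-convergent series $U=\sum_{p\ge0}(\ii X)^pD^p/p!$, and
termwise differentiation gives $\partial_vU$. Expanding $e^{\ii(d_{l'}-d_l)x}$ in the entries of $U^*U$ gives
\[
  U^*U=\sum_{p\ge0}\frac{(-\ii)^p}{p!}\operatorname{ad}_D^p(X^p),\qquad\operatorname{ad}_DA=[D,A].
\]
For $p\ge1$ we have $\|\operatorname{ad}_D^p(X^p)\|\le(2M)^{p-1}p\,\|[D,X]\|$. So $\|U^*U-I\|\le e^{2M}\|[D,X]\|\le C\delta$ by
Lemma~\ref{lem:bmo}. Along the segment from $0$ to $a$, the operator $U$ is norm-continuous and uniformly bounded below, and it
starts at the identity. By the method of continuity it is invertible.
\end{proof}

Define the generating function and the weights
\[
  S(z)=\pm2^{n-1}\prod_{|l|\le N}\sin\frac{z-\nu_l}n,\qquad b_l=\frac{(-1)^l}{S'(\nu_l)},
\]
with the sign for which $S(z)=\sin z$ at $a=0$. The function $S$ is odd, and its zeros are the $\nu_l$, $l\in\Z$, all simple.
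Since $S(z+\pi n)=-S(z)$ and $n$ is odd, the sequence $b$ is $n$-periodic. At $a=0$ it equals $1$. For an $n$-periodic sequence
$f$ put $\|f\|_\av^2=\frac1n\sum_{|l|\le N}|f_l|^2$.

\begin{lemma}[Expansion of a line]\label{lem:expand}
For $z\in\mathbb C\setminus\{\nu_l\}$ we have $e^{\ii zx}=Uc(z)$, where $c_l(z)=(-1)^lb_lS(z)/(z-\nu_l)$. Moreover,
\[
  \|b-1\|_\av\le C\delta,\qquad\|D_vb\|_\av+\|\partial_vb\|_\av\le C\sqrt k\,\delta\,\|v\|_2 .
\]
\end{lemma}

\begin{proof}
The function $c_l(\cdot)$ extends to an entire function of exponential type at most $1$ that is square integrable on $\R$. By the
Paley--Wiener theorem, $c_l(z)=\langle e^{\ii zx},\varphi_l\rangle$ for some $\varphi_l\in L^2(-1,1)$. As $c_l(\nu_{l'})$ is $1$ for
$l'=l$ and $0$ otherwise, $\langle\cdot,\varphi_l\rangle$ is the $l$th coordinate of $U^{-1}$. This proves the expansion.

Differentiating $Uc(z)=e^{\ii zx}$ in $a$ gives $\partial_vc=-\ii U^{-1}XUD_vc$, so $\|\partial_vc\|\le\sqrt3\,\|D_vc\|$. On the other hand,
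\[
  \partial_vc_l=\frac{(-1)^lS(z)}{z-\nu_l}\Bigl[\partial_vb_l+b_l\Bigl(\frac{\partial_vS(z)}{S(z)}+\frac{\bt(l)\cdot v}{z-\nu_l}\Bigr)\Bigr],
  \qquad\frac{\partial_vS(z)}{S(z)}=\frac1n\sum_{|l|\le N}(\bt(l)\cdot v)\cot\frac{\nu_l-z}n .
\]
Put $z=\ii Y$ and let $Y\to\infty$ with $k$ fixed. Every cotangent tends to $\ii$ and $\sum_{|l|\le N}\bt(l)=0$, so the square bracket
tends to $\partial_vb_l$ uniformly in $l$. For periodic $f$, Riemann sums over each residue class give
$Y\sum_l|f_l|^2/(Y^2+\nu_l^2)\to\|f\|_\av^2$. Multiplying the inequality for $\partial_vc$ by $\sqrt Y/|S(\ii Y)|$ and passing to the
limit, we obtain the first of the bounds
\begin{equation}
  \|\partial_vb\|_\av\le\sqrt3\,\|D_vb\|_\av,\qquad\|D_vb\|_\av\le\|v\|_2+\|v\|_1\|b-1\|_\av .
  \label{eq:b}
\end{equation}
The second holds because $\|D_v1\|_\av^2=\frac23\|v\|_2^2$. Take $v=a$ and integrate along the segment from $0$ to $a$. Gr\"onwall's
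inequality gives $\|b-1\|_\av\le\sqrt3\,e^{\sqrt3M}\|a\|_2\le C\delta$. Inserting this in Eq.~\eqref{eq:b}, with
$\|v\|_1\le\sqrt k\|v\|_2$ and $\sqrt k\,\delta\ge1$, gives the remaining bound.
\end{proof}

\begin{lemma}[The generating function at a target line]\label{lem:rho}
There are smooth real functions $\rho_i$ on $\cA$, with $\rho_i(0)=0$, such that
\[
  S(\omega_i)=(-1)^{l_i}e^{\rho_i}\sin u_i,\qquad\|\nabla\rho_i-\bet_i\|_2\le C\sqrt k\,\delta .
\]
\end{lemma}

\begin{proof}
Put $\Delta_q=(\bt(l_i+q)-\bt_i)\cdot a$, so that $\nu_{l_i+q}-\omega_i=\pi q-u_i+\Delta_q$. By Lemma~\ref{lem:bmo},
$|\Delta_q|\le6\sqrt{|q|}\,\delta\le|q|/2$. For $q\ne0$, both $\pi q-u_i$ and $\pi q-u_i+\Delta_q$ therefore have modulus at least
$|q|$. Compare the product for $S(\omega_i)$ with the product for $\sin(\pi l_i+u_i)=(-1)^{l_i}\sin u_i$. Their factors with $l=l_i$
agree, so the first identity holds with
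\[
  e^{\rho_i}=\prod_{q\ne0,\ |l_i+q|\le N}\frac{\sin((\pi q-u_i+\Delta_q)/n)}{\sin((\pi q-u_i)/n)} .
\]
No sine vanishes on $\cA$, because $\Delta_q$ is $n$-periodic and the lower bounds hold for every $q\ne0$. The product is $1$ at
$a=0$ and hence positive on $\cA$. We differentiate its logarithm, using $\nabla u_i=-\bt_i$ and
$\frac1n\cot\frac zn=\sum_{j\in\Z}(z+\pi nj)^{-1}$. With symmetric summation,
\[
  \nabla\rho_i=\sum_{q\in\Z\setminus\{0\}}\Bigl(\frac{\bt(l_i+q)}{\pi q-u_i+\Delta_q}-\frac{\bt_i}{\pi q-u_i}\Bigr),
\]
where the terms with $n\mid q$ vanish. Deleting $\Delta_q$ from the denominators changes this vector by at most
$\sqrt k\sum_q|\Delta_q|/q^2\le C\sqrt k\,\delta$ in $\ell^2$, and leaves
$\sum_{q\ne0}(\bt(l_i+q)-\bt_i)/(\pi q-u_i)$. Rescaling $w$ by $3^j$ in Eq.~\eqref{eq:conj} and splitting the integral into cells gives
\[
  \bet_i=\sum_{q\ne0}(\bt(l_i+q)-\bt_i)\int_{q-1/2}^{q+1/2}\frac{dw}{\pi w-u_i^0}.
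\]
By (T1), $|u_i^0|\le\pi/2-\zeta$. So the integral and $1/(\pi q-u_i)$ are both $1/(\pi q)+O(q^{-2})$. By (T2) the two sums differ by
at most $C\le C\sqrt k\,\delta$.
\end{proof}

\begin{lemma}[The loss as a quadratic form]\label{lem:quad}
There are real symmetric $m\times m$ matrices $Q(a)$, smooth on $\cA$, such that
\[
  n\cL=s^\top Q(a)\,s\quad\text{for }s_i=e^{\rho_i}\sin u_i,\qquad K_0^{-1}I\preceq Q(a)\preceq K_0I .
\]
For every fixed $s\in\R^m$, $\|\nabla_a(s^\top Q(a)s)\|_2\le C\sqrt k\,\delta\,|s|^2$.
\end{lemma}

\begin{proof}
For $s\in\R^m$ define $w=w(a,s)\in\ell^2(\Z)$ by $w_l=0$ for $|l|\le N$ and
\[
  w_l=(-1)^lb_l\sum_{i=1}^m(-1)^{l_i}s_i\frac{H_i}2\Bigl(\frac{e^{\ii\psi_i}}{\omega_i-\nu_l}+\frac{e^{-\ii\psi_i}}{\omega_i+\nu_l}\Bigr)
  \qquad\text{for }|l|>N .
\]
Define $Q$ by $s^\top Qs=n\min_c\|U(w+c)\|^2$, where $c$ ranges over sequences supported in $|l|\le N$. For
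$s_i=e^{\rho_i}\sin u_i$, Lemmas~\ref{lem:expand} and~\ref{lem:rho} and the oddness of $S$ show that $w$ agrees with $U^{-1}h$ on
$|l|>N$. Hence $s^\top Qs=n\cL$. Allowing complex $c$ does not change the minimum, since $h$ is real and the model lines are
symmetric.

For $|l|>N$, (T1) gives $|\omega_i\pm\nu_l|\ge2\pi\zeta|l|-M\ge\pi\zeta|l|$. For periodic $f$, summing period by period gives
$\sum_{|l|>N}|f_l|^2/l^2\le\pi^2\|f\|_\av^2/n$. Together with Lemma~\ref{lem:expand} and $1/n\le\delta$, this yields
\begin{equation}
\begin{gathered}
  \sqrt n\,\|w(0,s)\|\le K|s|,\qquad\sqrt n\,\|w(a,s)-w(0,s)\|\le C\delta|s|,\\
  \sqrt n\,\bigl(\|D_vw\|+\|\partial_vw\|\bigr)\le C\sqrt k\,\delta\,|s|\,\|v\|_2 .
\end{gathered}
\label{eq:w}
\end{equation}

\emph{Bounds on $Q$.} For $|l|>N$ we have $w_l(0,s)=(-1)^lF(l/n)/(\pi n)$, where
\[
  F(y)=\sum_i(-1)^{l_i}s_i\frac{H_i}2\Bigl(\frac{e^{\ii\psi_i}}{y_i-y}+\frac{e^{-\ii\psi_i}}{y_i+y}\Bigr).
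\]
Comparing a Riemann sum with its integral gives $n\|w(0,s)\|^2\ge\pi^{-2}\int_{1/2}^1|F|^2dy-K|s|^2/n$. The poles $\pm y_i$ are
distinct, so the integral is positive for $s\ne0$. The $y_i$ allowed by (T1), the amplitudes, the phases and the signs range over a
compact set, so the integral is at least $|s|^2/K$. By Lemma~\ref{lem:basis} and the disjoint supports of $w$ and $c$,
$s^\top Qs=(1+O(\delta))\,n\|w\|^2$. By Eq.~\eqref{eq:w} this equals $n\|w(0,s)\|^2+O(\delta|s|^2)$. For small $\delta_0$ and large
$k$ we obtain the bounds on $Q$, with $K_0$ independent of $M$.

\emph{Derivative.} Let $c$ be the minimiser and let $\Pi$ be the restriction to $|l|\le N$. The normal equations read
$c=-\Pi(U^*U-I)(w+c)$. So $\|c\|\le C\delta\|w\|$ and $\|D_vc\|\le C\sqrt k\,\delta\|v\|_2\|w\|$. Differentiating with the minimiser
held fixed gives
\[
  \partial_v(s^\top Qs)=2n\operatorname{Re}\bigl\langle\ii XUD_v(w+c)+U\partial_vw,\;U(w+c)\bigr\rangle .
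\]
By Eq.~\eqref{eq:w}, this has modulus at most $C\sqrt k\,\delta\,|s|^2\|v\|_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
Choose $\zeta$ so that the term $Cm^2\zeta$ of Lemma~\ref{lem:typical} is at most $\varepsilon/2$. For any later choice of $\gamma$,
the frequencies are then typical with probability at least $1-\varepsilon$ once $k$ is large.

Use the time $\theta=k\tau/n$, with derivative denoted by a prime, so that $ka'=-\nabla(n\cL)$. Put
\[
  s_i=e^{\rho_i}\sin u_i,\qquad\sigma_i=e^{\rho_i}\cos u_i,\qquad f_i=2e^{\rho_i}(Qs)_i .
\]
Let $[0,\theta_*)$ be the maximal interval on which
\begin{equation}
  \|a\|_1<M,\qquad\delta<\delta_0,\qquad|u_i|<\pi/2,\qquad\zeta/2<\sigma_i<2\qquad(i=1,\dots,m).
  \label{eq:boot}
\end{equation}
These inequalities hold at $\theta=0$. We show that on $[0,\theta_*)$ each of them holds with a margin.

\emph{Step 1: the gaps.} The loss does not increase, so $|s|^2\le K_0\,n\cL(\bal^0)\le K_0^2m$. Since
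$e^{2\rho_i}=s_i^2+\sigma_i^2$, it follows that
\begin{equation}
  K^{-1}\le e^{\rho_i}\le K,\qquad\cos u_i\ge K^{-1},\qquad K^{-1}|s|\le|f|\le K|s| .
  \label{eq:apriori}
\end{equation}

\emph{Step 2: decay and length.} We have $\nabla s_i=e^{\rho_i}(\sin u_i\,\nabla\rho_i-\cos u_i\,\bt_i)$. Lemmas~\ref{lem:rho}
and~\ref{lem:quad} therefore give
\begin{equation}
  ka'=\sum_if_i\,(\cos u_i\,\bt_i-\sin u_i\,\bet_i)+E,\qquad\|E\|_2\le C\sqrt k\,\delta\,|s| .
  \label{eq:flow}
\end{equation}
By (T3), $k\|a'\|_2^2=\frac23|f|^2+O(\delta|s|^2)$. For small $\delta_0$ this lies between $\frac12|f|^2$ and $|f|^2$. Hence
\[
  (n\cL)'=-k\|a'\|_2^2\le-2c\,n\cL ,
\]
with $c>0$ depending only on $m,\Lambda,\zeta$. It follows that
\begin{equation}
  \cL\le\cL(\bal^0)e^{-2c\theta},\qquad|s|\le Ke^{-c\theta},\qquad
  \|a\|_1\le\int_0^{\theta_*}\sqrt k\,\|a'\|_2\,d\theta\le\int_0^{\theta_*}|f|\,d\theta\le K_1 .
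  \label{eq:decay}
\end{equation}
The constant $K_1$ does not depend on $M$, so we may take $M=K_1+1$ from the outset.

\emph{Step 3: the oscillation stays small.} By Eq.~\eqref{eq:flow}, (T3) and $\|E\|_*\le2\sqrt k\,\|E\|_2$, we have
$\|a'\|_*\le C\delta|s|$. Thus $\delta(\theta)\le\gamma+C\int_0^\theta\delta\,|s|$. Gr\"onwall's inequality and Eq.~\eqref{eq:decay} give
$\delta\le C\gamma$.

\emph{Step 4: a nearly conserved quantity.} Take inner products of Eq.~\eqref{eq:flow} with $\nabla u_i=-\bt_i$ and with
$\nabla\rho_i$. By (T3), Lemma~\ref{lem:rho} and Step~3,
\begin{equation}
  u_i'=-\tfrac23f_i\cos u_i+O(\gamma|s|),\qquad\rho_i'=-\tfrac23f_i\sin u_i+O(\gamma|s|).
  \label{eq:reduced}
\end{equation}
In $\sigma_i'=e^{\rho_i}(\rho_i'\cos u_i-u_i'\sin u_i)$ the main terms cancel. So $\sigma_i'=O(\gamma|s|)$, and
$\sigma_i=\cos u_i^0+O(\gamma)$ by Eq.~\eqref{eq:decay}.

For small $\gamma$, Steps~1--4 keep the trajectory a positive distance from equality in each part of Eq.~\eqref{eq:boot}. Hence
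$\theta_*=\infty$. Part~(a) follows from Eq.~\eqref{eq:decay} and $|u_i|\le\frac\pi2|\sin u_i|\le K|s|$, which holds by
Eq.~\eqref{eq:apriori}.

\emph{Step 5: the limit.} The trajectory has finite length, so it converges. At the limit $u_i=0$, and therefore
$\rho_i=\log\sigma_i=\log\cos u_i^0+O(\gamma)$. Integrating Eq.~\eqref{eq:reduced} gives
\[
  \int_0^\infty f_i\cos u_i\,d\theta=\tfrac32u_i^0+O(\gamma),\qquad
  -\int_0^\infty f_i\sin u_i\,d\theta=\tfrac32\log\cos u_i^0+O(\gamma).
\]
Integrating Eq.~\eqref{eq:flow}, with $\|\bt_i\|_2,\|\bet_i\|_2=O(\sqrt k)$, now yields the formula of part~(b) with an error of at
most $C\gamma/\sqrt k$. It remains to take $\gamma\le\varepsilon/C$.
\end{proof}

\end{document}
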